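# A short proof of soundness for causal discovery with endogenous context variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal graph of a system may depend on a context that is itself driven by the system. Günther et al. (2024) showed that a variant of the PC algorithm, which switches between pooled and context-specific independence tests, recovers the skeleton of each context in this setting. Their proof uses path blocking, the global Markov theorems for acyclic and for cyclic models, and a transfer of independencies from a counterfactual model. We give an elementary proof of the same theorem that needs none of these. It rests on one observation: redrawing the noise of a variable can change only its descendants in the graph of the context that occurred. Pooled tests, context-specific tests and links to the context variable are all handled by this one argument.

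## 1 Introduction

Constraint-based causal discovery (CD) removes a link between two variables once it finds them conditionally independent. When mechanisms vary with a context variable $R$, one has to decide which data to test on. For example, if $Y=R\cdot X+\eta_Y$, pooling all data hides that the link $X\to Y$ is absent for $R=0$. If instead $R$ is a common effect of two variables, keeping only the samples with $R=0$ can make them dependent.

Günther et al. [1] resolve this by testing within the context exactly when $R$ belongs to the conditioning set. Their main theorem says that the PC algorithm [3] with this rule finds the context-specific skeleton. The substance of the theorem is that every non-adjacent pair is separated by a test that the rule permits. This is not a standard fact about directed acyclic graphs (DAGs), because edges may reverse between contexts, so that the pooled model is cyclic.

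The contributions of this paper are as follows. (1) We prove the theorem of [1] under its original hypotheses, replacing its Markov theory by a short resampling argument. The proof invokes no result on graphical models or counterfactuals. (2) The argument includes pairs containing $R$, and it repairs the choice of endpoint made in [1] (Remark 4.1).

The entire proof is App. A. The examples in App. B only explain how the hypotheses have to be read.

## 2 Related work

The original proof [1, App. D] has three branches. For pooled tests, it blocks paths in the union graph and applies the $\sigma$-separation Markov theorem for cyclic models [5]. For context-specific tests, it blocks paths in a counterfactual graph, applies the d-separation Markov theorem to the intervened model, and returns to the observed model by consistency. Pairs containing $R$ are treated in a remark, through the acyclification of the union graph. Rabel et al. [2] extend the Markov property to models whose context-specific graphs disagree, in a framework built on solution functions.

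More recently, Mathur et al. [6, Lemma S1] and Stoltenberg et al. [7, App. D.4] proved context-specific Markov properties. The former compare two models that share their noises. Both results concern acyclic graphs and always condition on the context, so they do not supply the pooled independencies needed here. Time-series algorithms for endogenous contexts appear in [8]; we have not compared our argument with the proofs there.

Closest to our argument is the classical proof of the local Markov property, which uses that the noise of a variable is independent of its non-descendants [4, Thm. 1.4.1]. Replacing one input by an independent copy is also standard, for instance in Efron–Stein inequalities [9]. The use of parent sets as separators, the analysis of the PC loop and the facts collected in Lemma 3.1 come from [1, 2, 3], and we reprove them. Our part is the resampling argument across contexts and the choice of endpoint.

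## 3 Formal description

We recall the setting of [1], whose statements we cite by their numbers in the arXiv version.

**Preliminaries** A structural causal model (SCM) has a finite set $V$ of variables and mechanisms $\mathcal F=(f_W)_{W\in V}$. The mechanism $f_W$ computes $W$ from other variables and a noise $\eta_W$. All maps are measurable. As in [1], SCMs are uniquely solvable, so $V=\Phi(\eta)$ is a function of the noise vector. We write $P$ for the resulting law. The **context indicator** $R\in V$ takes finitely many values, each with positive probability. The intervention $\mathrm{do}(R=s)$ replaces $f_R$ by the constant $s$ and substitutes $s$ for $R$ in the mechanisms of the children of $R$ in the union graph defined below. It leaves the other mechanisms unchanged [1, proof of Lemma C.4]. Every node counts as its own descendant.

### 3.1 Graphs associated to the SCM

For a law $Q$, the **observable graph** $G[\mathcal F,Q]$ records the arguments on which each mechanism depends within the support of $Q$. An edge $A\to W$ is witnessed by two argument values in the support that differ only in $A$ and at which $f_W$ differs. On the support, $f_W$ is a function of these parents and of $\eta_W$. This is what it means for observable graphs to be causal graphs in the standard sense, as they are taken to be in [1, Sec. 3.1 and Lemma D.1]; see App. B.1.

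The union graph and the descriptive, physical and counterfactual graphs are

$$
\begin{aligned}
G^{\rm union}&=G[\mathcal F,P], &
\bar G^{\rm descr}_{R=s}&=G[\mathcal F_{\mathrm{do}(R=s)},P(\cdot\mid R=s)],\\
\bar G^{\rm phys}_{R=s}&=G[\mathcal F_{\mathrm{do}(R=s)},P], &
\bar G^{\rm CF}_{R=s}&=G[\mathcal F_{\mathrm{do}(R=s)},P(\cdot\mid \mathrm{do}(R=s))].
\end{aligned}
$$

Dropping the bar means adding the edges of $G^{\rm union}$ that involve $R$. In particular, $R$ has the same children in all unbarred graphs. We abbreviate $G_s:=G^{\rm descr}_{R=s}$ and write $\mathrm{Pa}_s$ for its parent sets.

### 3.2 Assumptions

Fix a context $r$. The hypotheses of [1, Thm. 1] are the following.

- **(A1) Causal sufficiency.** There is no hidden confounding: the noises are jointly independent.
- **(A2) Single-graph-sufficiency.** $G^{\rm descr}_{R=s}=G^{\rm phys}_{R=s}=G^{\rm CF}_{R=s}$ for every $s$.
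- **(A3) Strong context-acyclicity.** Every $G_s$ is a DAG, and no directed cycle of $G^{\rm union}$ (union cycle) contains $R$ or an ancestor of $R$.
- **(A4) Minimal union cycles have length at most 2.** Every node on a union cycle lies on one of length at most 2.
- **(A5) $r$-faithfulness.** Conditional independence under $P$ implies d-separation in $G_r$. Conditional independence under $P(\cdot\mid R=r)$, among variables other than $R$, implies d-separation in $\bar G^{\rm descr}_{R=r}$.

We state (A4) in the form used in [1, App. D.6]. It holds in particular if all simple union cycles have length at most 2, as required in [1, Sec. 3.3]; see also App. B.2.

The next lemma unpacks the definitions. Let $E_s(W)$ be the event $\{R=s\}$ if $W$ is a child of $R$, and the sure event otherwise.

**Lemma 3.1.** *Assume (A2)–(A4).*

*(a) $G^{\rm union}=\bigcup_s G_s$.*

*(b) If $W$ is not a child of $R$, then $\mathrm{Pa}_s(W)=\mathrm{Pa}^{\rm union}(W)$ for every $s$, and $W$ lies on no union cycle.*

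*(c) For all $W$ and $s$ there is a function $g_{W,s}$ with*

$$
W=g_{W,s}\big(\mathrm{Pa}_s(W),\eta_W\big)\quad\text{almost surely on }E_s(W).\tag{1}
$$

## 4 Causal discovery with an endogenous context

### 4.1 Method

For the context $r$, the algorithm of [1] runs as follows.

**Algorithm 1.**

1. Start with the complete undirected graph on $V$.
2. For $k=0,\dots,|V|-2$, go through all nodes $Y$, all current neighbors $X$ of $Y$, and all sets $S$ of $k$ current neighbors of $Y$ other than $X$.
   - If $R\notin S$, test $X\perp\!\!\!\perp Y\mid S$ on the pooled data.
   - If $R\in S$, test $X\perp\!\!\!\perp Y\mid S\setminus\{R\},\,R=r$.
   - Delete the edge $X-Y$ if the test reports independence.
3. Orient the remaining edges by the PC rules, which do not alter the skeleton.

### 4.2 Theoretical results

**Markov properties** The following lemma provides the independencies that delete false links. Its two cases match the two tests of the algorithm. In case (a), either $X$ or $Y$ may be $R$.

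**Lemma 4.1.** *Assume (A1)–(A4). Let $Y\in V$, $Z=\mathrm{Pa}_r(Y)$ and $X\in V\setminus Z$.*

*(a) If $R\notin Z$ and $X$ is not a descendant of $Y$ in $G^{\rm union}$, then $X\perp\!\!\!\perp Y\mid Z$.*

*(b) If $R\in Z$ and $X$ is not a descendant of $Y$ in $G_r$, then $X\perp\!\!\!\perp Y\mid Z\setminus\{R\},\,R=r$.*

Both cases are proved together in App. A.2. Redrawing $\eta_Y$ changes neither whether a sample enters the test nor, if it does, its values of $X$ and $Z$. Hence $\eta_Y$ is independent of $(X,Z)$ on the tested data.

**Faithfulness properties** True links survive because adjacent nodes are never d-separated. This is the only property of d-separation that the proof uses, so adjacency-faithfulness [10] would suffice in (A5).

**Soundness of the algorithm** It then remains to choose, for each non-adjacent pair, an endpoint to which Lemma 4.1 applies. This is done in App. A.3.

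**Theorem 1** (Günther et al. [1]). *Under (A1)–(A5), and with error-free independence tests, Algorithm 1 returns the skeleton of $G^{\rm descr}_{R=r}=G^{\rm phys}_{R=r}$.*

**Remark 4.1.** The pooled case of [1, Lemma 4.1] asks only that $X$ not descend from $Y$ in $G_r$, which is not enough. Let $R$ be a fair bit, $Y=\eta_Y$ and $X=RY+\eta_X$, with standard normal noises. Then $Y$ is isolated in $G_0$, but $\operatorname{Cov}(X,Y)=1/2$. Our proof conditions on the parents of the other endpoint here, so the theorem is unaffected.

## 5 Discussion and conclusion

Soundness of the adaptive PC algorithm needs only a local Markov property, and that property can be checked one outcome at a time. Each outcome has a single context and therefore an acyclic graph. This is why no separation theory for cyclic models is needed. The proof uses neither the counterfactual graph in (A2) nor the second half of (A3).

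**Limitations** Like the original, the result concerns skeletons, exact tests and causally sufficient models. Lemma 4.1 is not a global Markov property.

**Future work** Orientation rules that combine several contexts, as suggested in [1], may need independencies beyond Lemma 4.1. One could try to obtain these by redrawing several noises at once.

## A Theoretical properties of the algorithm

### A.1 Proof of Lemma 3.1

(a) Edges involving $R$ agree by definition, so consider any other edge. Two points witnessing it in $G_s$ lie in the pooled support with $R=s$, so they witness it in $G^{\rm union}$. Conversely, two points witnessing it in $G^{\rm union}$ share a value $s$ of $R$ (take any $s$ if $R$ is not an argument). They then witness it in $G^{\rm phys}_{R=s}=G_s$.

(b) For $W=R$, the parent sets agree by definition. Otherwise, $G_s=G^{\rm phys}_{R=s}$ and $G^{\rm union}$ read the parents of $W$ from the same mechanism on the same support. Suppose $W$ lies on a union cycle. By (A4), there are union edges $W\to A$ and $A\to W$. The first lies in some $G_s$ by (a), and the second lies in every $G_s$, as just shown. This contradicts (A3).

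(c) If $W$ is not a child of $R$, then by (b), equation (1) is the mechanism of $W$ on the support of $P$. If $W$ is a child of $R$, it is the mechanism of $W$ with $R$ set to $s$, on the support of $P(\cdot\mid R=s)$. ∎

### A.2 Proof of the Markov property (Lemma 4.1)

Let $\eta'$ be $\eta$ with $\eta_Y$ replaced by a copy independent of $\eta$, and let $V'=\Phi(\eta')$. Primes mark variables and events computed from $\eta'$. By (A1), $V'$ is independent of $\eta_Y$, and $(\eta',V')$ has the same law as $(\eta,V)$. So (1) also holds with primes. Discard the finitely many null sets on which either version of (1) fails. Say that $W$ *moves* if $W'\ne W$.

**(i) On $\{R=s\}$, only descendants of $Y$ in $G_s$ move.** Fix an outcome with $R=s$. Suppose that $W\neq Y$ and that no member of $\mathrm{Pa}_s(W)$ moves. The outcome lies in $E_s(W)$. It also lies in $E'_s(W)$, since this is a restriction only if $R\in\mathrm{Pa}_s(W)$, and then $R'=R=s$. Thus (1) computes $W$ and $W'$ by the same function from the same arguments, and $W$ does not move.

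Hence every moving variable other than $Y$ has a moving parent in $G_s$. Since $G_s$ is a finite DAG, passing repeatedly to a moving parent must lead to $Y$.

**(ii) On $E:=E_r(Y)$, neither $X$ nor any member of $Z$ moves.** Fix an outcome in $E$, and let $s$ be its value of $R$. We claim that $Z=\mathrm{Pa}_s(Y)$ and that $X$ is not a descendant of $Y$ in $G_s$. In case (a), this follows from Lemma 3.1(a, b). In case (b), it holds because $s=r$. Parents in a DAG are not descendants, so (i) applies to both $X$ and $Z$.

**(iii) Independence.** The event $E$ is determined by $Z$, so (ii) gives $E\subseteq E'$. Since $P(E)=P(E')$, the two events agree almost surely. For measurable sets $B$ and $C$, therefore,

$$
\begin{aligned}
P\big(\eta_Y\in B,\ (X,Z)\in C,\ E\big)
&=P\big(\eta_Y\in B,\ (X',Z')\in C,\ E'\big)\\
&=P(\eta_Y\in B)\,P\big((X,Z)\in C,\ E\big).
\end{aligned}
$$

The second equality holds because $V'$ is independent of $\eta_Y$ and has the law of $V$.

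So under $P(\cdot\mid E)$, the noise $\eta_Y$ is independent of $(X,Z)$, and $Y=g_{Y,r}(Z,\eta_Y)$ by (1). The law of $Y$ given $(X,Z)=(x,z)$ is then that of $g_{Y,r}(z,\eta_Y)$, which does not depend on $x$. Thus $X\perp\!\!\!\perp Y\mid Z$ under $P(\cdot\mid E)$, which is the assertion in both cases. ∎

### A.3 Proof of soundness (Theorem 1)

**(i) Edges of $G_r$ are kept.** Adjacent nodes are not d-separated by any set. By (A5), no pooled test reports them independent. A context-specific test has $R\in S$, so neither endpoint is $R$. The edge then lies in $\bar G^{\rm descr}_{R=r}$, and (A5) applies again.

**(ii) All other edges are deleted.** Take two nodes that are not adjacent in $G_r$, and name them as follows.

- If one is not a descendant of the other in $G^{\rm union}$, call it $X$ and the other $Y$. Then $X$ is not a descendant of $Y$ in $G_r\subseteq G^{\rm union}$ either. So Lemma 4.1 applies, whether or not $Y$ is a child of $R$.
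- Otherwise, both lie on union cycles, and both are children of $R$ by Lemma 3.1(b). As $G_r$ is acyclic, we can name them so that $X$ is not a descendant of $Y$ in $G_r$. So Lemma 4.1(b) applies.

In either case, the algorithm's test for $X$, $Y$ and $S=\mathrm{Pa}_r(Y)$ reports independence. This set contains neither $X$ nor $Y$, so $|S|\le|V|-2$. By (i), its members remain neighbors of $Y$ throughout. The test is therefore run in round $k=|S|$, unless $X-Y$ has already been deleted.

The output thus has the skeleton of $G_r$, and $G_r=G^{\rm phys}_{R=r}$ by (A2). ∎

## B Details on the hypotheses

Two points in the setting of [1] could be read more loosely than in Sec. 3. We show that Theorem 1 is false under either looser reading. Nothing here is used in App. A.

### B.1 Observable parents

We used that, on the support, a mechanism is a function of its observable parents and its noise. On product supports this is automatic, since non-parents can be changed one at a time. In [1, App. D.3], the property is used for the union and counterfactual graphs. Our use of it for $G_s$ asks no more: on $\{R=s\}$, the vector $V$ is the unique solution of the intervened equations, and $G_s=G^{\rm CF}_{R=s}$.

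On general supports, constancy in each non-parent separately is a weaker property, a distinction also made in [6]. It does not suffice.

**Example B.1.** Let $R$ be an isolated fair bit. With standard normal noises, let

$$
A=\eta_A,\qquad B=A,\qquad T=\eta_T,\qquad Y_i=A+B+T+\eta_i\quad(i=1,2).
$$

Neither $A$ nor $B$ can be varied alone within the support of $(A,B,T)$. Under the weaker reading, all graphs therefore consist of $A\to B$ and $Y_1\leftarrow T\to Y_2$.

Faithfulness holds. The variables $A$ and $B$ are dependent given any other variables. The conditional covariances of $T$ and $Y_i$ are $1$, $1/2$ or $1/6$. Those of $Y_1$ and $Y_2$, given sets without $T$, are $5$ or $1$.

By the end of round $k=1$, the algorithm has isolated $R$, deleted $A-Y_i$ given $B$, and deleted $B-Y_i$ given $A$. So $Y_1-Y_2$ is tested only with $|S|\le1$. Since also $\operatorname{Cov}(Y_1,Y_2\mid T)=4$, this false edge survives.

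### B.2 Large cycles

One might read (A4) as restricting only those cycles whose node sets are minimal under inclusion.

**Example B.2.** Let $R$ be a fair bit with children $A$ and $B$, and let the other edges be

$$
G_0:\ A\to Y\to B\to X,\ \ A\to B,\qquad\quad
G_1:\ B\to X\to A\to Y,\ \ B\to A.
$$

Every union cycle contains $A$ and $B$, so the only inclusion-minimal one is $A\rightleftarrows B$.

Every DAG has a faithful nondegenerate linear Gaussian model [3, Thm. 3.2]. Take one for $G_0$, with $R$ Gaussian for the moment. In context 0, use its equations with a constant $t$ in place of $R$. In context 1, keep the equations of $X$ and $Y$, and set $B=\eta_B$ and $A=B+X+\eta_A$. All supports are full, and (A1)–(A3) hold.

Distinct nondegenerate normal densities are linearly independent [11]. Expanding the product of the marginals of a mixture therefore gives:

(∗) A mixture of two such bivariate normal laws, with positive weights, is a product law only if both are product laws and they share a marginal.

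We check (A5) for $r=0$. By (∗), a pooled conditional independence between two variables other than $R$ also holds in context 0. By the choice of model, a conditional independence in context 0 must concern $(X,A)$ or $(X,Y)$ and condition on $B$. These are d-separations both in $G_0$ and in $\bar G^{\rm descr}_{R=0}$. Next, suppose $R$ and $W$ are d-connected given $S$ in $G_0$. The intercept in the regression of $W$ on $S$ is a non-constant affine function of $t$ in context 0, and does not depend on $t$ in context 1. So, after excluding finitely many $t$, all such pairs are conditionally dependent.

Now $R\perp\!\!\!\perp X\mid B$ and $R\perp\!\!\!\perp Y\mid A$. After round $k=1$, the node $R$ is thus adjacent to neither $X$ nor $Y$. Hence $X-Y$ is tested only with $S=\{R\}$ or $S\subseteq\{A,B\}$, and each such test reports dependence:

- If $B\notin S$, this follows from (A5).
- If $S=\{B\}$, the pair is dependent in context 1, and (∗) applies.
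- If $S=\{A,B\}$, the conditional variance of $X$ is strictly smaller in context 1, and that of $Y$ is strictly smaller in context 0. No marginal is shared, and (∗) applies.

The edge $X-Y$ therefore survives, although it is not in $G_0$.
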